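# Self-Tuning Stable Reinforcement Learning Requires Logarithmic Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning with an unbounded state space and a simulator, when the optimal policy has a Lyapunov function with unknown parameters. Shah, Xie and Xu gave a self-tuning policy whose number of simulator calls per step stays bounded. Their policy is either stable or "near-stable", meaning $\|s_t\|=O(\log^2t)$. We show that no better tuning rule of this kind removes the second alternative, and we identify the missing resource.

Say that a policy has replay window $w(t)$ if it never simulates from a state visited more than $w(t)$ steps ago. For every bounded-budget policy with $w(t)=o(\log t)$, we construct a one-dimensional MDP that meets all their assumptions. In it, $|s_t|\ge c\log t$ with probability close to one at infinitely many deterministic times. The threshold is tight. For Lyapunov functions of linear growth, any positive multiple of $\log t$ is a long enough window to keep the state bounded in probability. Finally, we show that with any simulator access, a bounded budget forces the worst-case recovery time to grow like $\log t$. Our policy attains this rate too.

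## 1 Introduction

We study how far the adaptive guarantee of Shah, Xie and Xu [1] can be improved. They proposed stability as the goal of reinforcement learning (RL) on an unbounded state space. They proved that a sufficiently accurate Monte Carlo planner is stable when the optimal policy has a Lyapunov function and a positive action gap.

The accuracy needed depends on unknown parameters. Raising it forever gives stability, but the work per step then grows without bound. Their adaptive policy therefore raises the accuracy only when $\|s_t\|\ge\log^2t$. Their Theorem 3 states that this happens finitely often, and that the system is either stable or satisfies $\|s_t\|=O(\log^2t)$.

**A motivating example.** Take a single queue with two actions, in an environment that varies with time. The time can be stored in a bounded part of the state, so this is an ordinary Markov decision process (MDP).

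Usually the queue drains quickly under either action. Occasionally there is a *hard spell*, during which one action drains it slowly, the other fills it, and the two are difficult to tell apart. An inaccurate planner builds up a backlog in every hard spell. The spells occur at fixed times and get longer, so the laws of $s_t$ are not tight.

**Tests that do not work.** One might lower the threshold $\log^2t$, monitor time averages, or inspect the planner's own samples. But by time $t$, chance alone produces misleading runs of length of order $\log t$. A rule that eventually stops reacting to those runs also ignores hard spells of similar length. Bad luck and a hard spell differ in that only the spell is repeatable.

**Challenges.** The lower bound must cover every test, with arbitrary memory and adaptive sampling. It must also use a single MDP with fixed drift and gap. The matching policy must decide whether an excursion is repeatable before its starting state leaves the window. Borderline cases must not delay it, and it may raise only finitely many false alarms.

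**Questions of interest.** (a) Can a better tuning rule turn near-stability into stability? (b) If not, what access to the simulator is needed? (c) What remains impossible with unrestricted access?

**Our contributions.** Stability in [1] has two parts, boundedness and recurrence. We determine the limits of each for policies that do not know the parameters and whose budget per step is almost surely bounded.

*A Lower Bound for Short Replay.* No such policy with window $o(\log t)$ achieves boundedness (Theorem 1). Both adaptive policies of [1] have window $0$. The second alternative in their theorem therefore cannot be deleted, whatever test is used.

*A Matching Policy.* For every $\beta>0$, window $\beta\log(t+2)$ suffices for boundedness (Theorem 2). The same policy improves the almost sure bound from $\log^2t$ to $\log t$.

*A Lower Bound for Recovery.* Even with unrestricted access, the expected return time from a fixed state, given the past, can be of order $\log t$ at time $t$ (Theorem 3).

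**Table 1.** Best possible worst-case guarantees with unknown parameters and a bounded budget. The bound on $\|s_t\|$ in [1] is $O(\log^2t)$.

| Replay window | Size of $s_t$, in probability | Recovery time at time $t$ |
|---|---|---|
| $o(\log t)$, including $0$ | $\Theta(\log t)$ | $\Theta(\log t)$ |
| $\beta\log(t+2)$ or longer | $\Theta(1)$ | $\Theta(\log t)$ |

**Related work.** To our knowledge, Theorem 3 of [1] is the best earlier guarantee for this problem, and no lower bound was known. Appendix A discusses later work and credits the techniques we use.

**Organization.** Section 2 gives the model and Section 3 the results. Appendices B–D contain the proofs.

## 2 Setup and Problem Statement

### 2.1 Markov Decision Process and Online Policy

**The M​DP.** Rewards lie in $[0,1]$ and the discount factor is $\gamma\in(0,1)$. Let $V^*$ and $Q^*$ be the optimal value functions. The policy $\pi^*$ chooses uniformly among the optimal actions.

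**Condition 1.** The action set is finite and $\mathcal S\subseteq\mathbb R^d$ is unbounded. For some $\Delta_{\min}>0$, every suboptimal action $a$ at every state $s$ has $Q^*(s,a)\le V^*(s)-\Delta_{\min}$.

**Condition 2.** There are $L:\mathcal S\to\mathbb R_+$ and $\alpha,\nu,\nu',B>0$ with two properties. Every possible transition $s\to s'$ has $|L(s')-L(s)|\le\nu$ and $\|s'-s\|\le\nu'$. Under $\pi^*$, the expected change of $L$ is at most $-\alpha$ wherever $L>B$.

**Condition 3.** For some $c_1,c_2,c_3>0$ and all $s$,
$$c_1\|s\|-c_2\le L(s)\le c_3(1+\|s\|).$$

Let $\mathcal M$ be the class of MDPs satisfying these conditions. They are the hypotheses of [1, Theorem 3], together with an upper bound on $L$. That bound holds for the Euclidean norm used in the queueing example of [1].

Let $\mathcal M_1\subset\mathcal M$ consist of the MDPs with $\mathcal S=\mathbb R$, two actions and a 1-Lipschitz $V^*$. These also meet the assumption of the sample-efficient planner in [1].

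**Online policies.** At step $t$, a policy sees $s_t$, makes $N_t<\infty$ adaptive simulator calls, and chooses an action. A call names a state and an action. It returns the reward and an independent next state. The policy may randomize and may remember everything. It knows the state space, the action set and $\gamma$, but none of the quantities in Conditions 1–3. We write $\mathcal F_t$ for the history up to the arrival at $s_t$.

**Definition 1 (Settling).** A policy *settles* on a class if $\sup_tN_t<\infty$ almost surely, for every MDP in the class and every initial state.

**Definition 2 (Replay window).** A policy has *window* $w$ if the following holds for some fixed countable set $G\subseteq\mathcal S$. Every call is issued from a visited state $s_u$, from a point of $G$, or from the output of an earlier call. Tracing outputs backwards gives each call a *root*. A call at step $t$ with root $s_u$ must satisfy $u\ge t-w(t)$.

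The window limits where simulations start. It does not limit what is remembered. Sparse sampling [2] has window $0$. So does the grid-based planner of [1], with $G$ the union of its grids.

### 2.2 Stability

Let $T_S(t)=\inf\{n\ge0:s_{t+n}\in S\}$.

**Definition 3 (Stability, after [1]).** A policy is *stable* if for every $\theta\in(0,1)$ there is a bounded set $S$ such that, from every initial state:

1. *Boundedness:* $\limsup_t\mathbb P(s_t\notin S)\le\theta$.
2. *Recurrence:* for every $s$ there is a finite constant that, for all $t$, bounds $\mathbb E[T_S(t)\mid\mathcal F_t]$ almost surely on $\{s_t=s\}$.

Boundedness is exactly as in [1]. Recurrence there conditions only on $s_t=s$. For stationary policies the two versions agree, and for policies with memory we condition on the whole past. Only Theorem 3 depends on this choice.

**Tuned planners.** Let $\pi_k$ be the sparse-sampling policy of [1, Section 3.1] with temperature $2^{-k}$. It is stationary and has window $0$. For a given action set and $\gamma$, its number of calls depends only on $k$. We use one fact about it.

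**Lemma 1** ([1, proof of Theorem 1]). *For every MDP satisfying Conditions 1 and 2 there is $\bar k$ such that, for all $k\ge\bar k$, the expected change of $L$ under $\pi_k$ is at most $-\alpha/2$ wherever $L>B$.*

We call $k$ the *stage*. Any deterministic schedule of stages tending to infinity is stable, but does not settle.

**Problem statement.** Determine which parts of stability a settling policy can guarantee, and with what window.

## 3 Limits of Self-Tuning Policies

### 3.1 Short Replay Is Not Enough

**Overview of the construction.** Write
$$|s|=4h+2z+u,\qquad h\in\mathbb Z_+,\quad z\in\{0,1\},\quad u\in[0,2).$$
Here $h$ is a queue length, $z$ carries the reward, and $u$ is a clock. Fix distinct labels $u_0,u_1,\dots,u_\infty\in(0,1)$. A state has *clock* $n$ if $u=u_n$ with $n$ finite, and clock $\infty$ otherwise.

A transition from clock $n$ tosses two independent coins, $\xi\in\{-1,1\}$ and $z'\in\{0,1\}$. The next state has the same sign (positive if $s=0$) and absolute value
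$$4(h+\xi)^++2z'+u_{n+1},$$
where $\infty+1=\infty$. The reward is $R(s)=\phi(|s|)$. The function $\phi$ has period 4, equals 0 on $[0,1]$, equals 1 on $[2,3]$, and is linear in between. Thus the reward at the next state is $z'$.

Each clock is *easy* or *hard*, and clock $\infty$ is easy. A hard clock $n$ has a correct action $\sigma_n\in\{1,2\}$. For a parameter $0<\Delta\le1/80$, the coins are as follows.

| Clock and action | $\mathbb P(\xi=1)$ | $\mathbb P(z'=1)$ |
|---|---|---|
| easy, action 1 | $1/4$ | $1/2$ |
| easy, action 2 | $1/4$ | $1/4$ |
| hard, correct action | $1/2-\Delta$ | $1/2$ |
| hard, wrong action | $1/2+7\Delta$ | $1/2-\Delta$ |

**Lemma 2.** *Every such MDP belongs to $\mathcal M_1$. This remains true if the label is reset to $u_0$ whenever the new queue length is zero.*

#### 3.1.1 Instability Guarantee

**Theorem 1.** *Fix $\gamma\in(0,1)$. Consider any policy that settles on $\mathcal M_1$ and has window $w(t)=o(\log t)$. For every $\epsilon\in(0,1)$ there are an MDP in $\mathcal M_1$, an initial state, a constant $c>0$ and a deterministic set of times $\mathcal T$ such that*
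$$\mathbb P(|s_t|\ge c\log t)\ge1-\epsilon\qquad\text{for every }t\in\mathcal T,$$
*and $|\mathcal T\cap[0,T]|\ge(1-o(1))T^{1/3}$. In particular, boundedness fails and the policy is not stable.*

It matters that the times are deterministic. Even a stable queue reaches height of order $\log t$ at random times. By Theorem 1 of [1], a correctly tuned planner is stable on the same MDP with a constant budget.

### 3.2 Logarithmic Replay Is Enough

**The purpose.** We now show that the window in Theorem 1 cannot be enlarged. The policy replays its current excursion until it has reason to regard the starting state as harmless. If this takes too long, it raises the stage.

**Overview of policy.** Fix $\beta>0$ and start in stage 1. In stage $k$, real actions are chosen by $\pi_k$. Put $\delta_k=1/(50k^4)$, and let $g_k$ be the least integer with
$$\exp\!\left(-g_k\delta_k^2\,2^{i-3}/i^4\right)\le\delta_k8^{-i}\qquad\text{for all }i\ge1.\tag{1}$$
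It exists because $2^i/i^5$ is bounded away from zero. The case $i=1$ gives $g_k\delta_k\ge1$.

Time is divided into consecutive *rounds*. A round that begins at time $t$ in stage $k$ has
$$\text{radius }r=\max\{k,\lceil\|s_t\|\rceil\},\qquad m=kr,\qquad\text{deadline }\tau=\lceil k^2\log(t+2)\rceil.$$

**A sequential replay test.**

- A *trial* simulates $\pi_k$ from $s_t$ for $m$ steps. It *fails* if the final state has norm greater than $r/4$.
- Batch $i\ge1$ consists of $2^{i-1}g_k$ fresh trials. It is *alarming* if the fraction of failures is at least $(1+1/i)\delta_k$. It is *due* at time $t+(2^i-1)m$.
- The batches due by time $t+\tau$ are simulated in order, at a rate of $g_k\lceil k^2/\beta\rceil$ trial steps per real step. Each is therefore ready when due.
- The round *closes* when its first non-alarming batch falls due.

**Tuning the stage.** At a time $t'>t$, the stage increases by one and the round is abandoned if any of the following holds.

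(a) $t'=t+\tau$ and the round has not closed.

(b) $\|s_u\|>k$ for all $u\ge0$ with $t'-k\log(t'+2)\le u\le t'$.

(c) $\|s_{t'}-s_{t'-1}\|>k$.

A new round begins as soon as the previous one closes or is abandoned.

#### 3.2.1 Stability Guarantees

**Theorem 2.** *This policy has window $\beta\log(t+2)$ and settles on $\mathcal M$. On every MDP in $\mathcal M$ it satisfies boundedness. Moreover, there are a constant $C$ and a bounded set $S$, depending only on the MDP, such that almost surely*
$$\limsup_{t\to\infty}\frac{\|s_t\|}{\log t}\le C,\qquad\mathbb E[T_S(t)\mid\mathcal F_t]\le C\big(L(s_t)+\log(t+2)\big)\quad\text{for all }t.\tag{2}$$
*The policy that uses only rule (b), with no trials, has window $0$. It also settles and satisfies (2).*

The last statement shows that the height $\log t$ in Theorem 1 is optimal as well. With an unlimited window, boundedness does not need the upper bound on $L$.

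**Proposition 1.** *There is a policy with window $t$ that settles and satisfies boundedness on every MDP obeying Conditions 1 and 2 and the lower bound in Condition 3.*

### 3.3 Recovery Must Slow Down

**The purpose.** The bound (2) misses recurrence by an additive $\log t$. No amount of replay removes this term.

**Theorem 3.** *Fix $\gamma\in(0,1)$. Consider any policy that settles on $\mathcal M_1$, with unrestricted simulator access. There are an MDP in $\mathcal M_1$, an initial state and $c>0$ with the following property. For every bounded set $S$ there is a state $s$ such that, for infinitely many $t$,*
$$\mathbb P\big(s_t=s\ \text{ and }\ \mathbb E[T_S(t)\mid\mathcal F_t]\ge c\log t\big)>0.$$

## 4 Conclusion

A tuning rule that never simulates from past states can improve the near-stability bound of [1] from $\log^2t$ to $\log t$, and no further. Boundedness becomes possible once the replay window reaches order $\log t$. Recovery times that are uniform over histories are incompatible with settling.

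These results concern the settling requirement of [1], and do not apply if the budget may grow. The construction also uses infinitely many states in a bounded set. The model of [1] permits this, but a lattice does not.

# Appendices

## A Related Work

One line of work on unbounded state spaces takes a stabilizing policy as input [3, 4]. Another encourages stability through cost shaping [5]. Ayesta et al. [6] show that Q-learning can be unstable. Our lower bounds apply to whole classes of policies.

Simulation-based tests for instability appear in [7], and limits on certifying reachability from samples appear in [8]. Those problems ask for a verdict about a fixed system, whereas our policy must also control it. The benefit of resetting a simulator to earlier states is studied for sample complexity in [9].

The proof of Theorem 1 uses the second-moment method for sparse mixtures [10]. The idea that sparse changes to an infinite coin sequence can be undetectable appears in [11]. Theorem 3 is related to the logarithmic delay in change detection [12]. Doubling batches with decreasing thresholds come from the biased-coin search of [13]. We also use exponential drift bounds [14] and drift over state-dependent horizons [15].

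## B Proof of Theorem 1

Choose the labels so that no point of $G$ has a finite clock. This is possible because $G$ is countable. Start at $s_0=u_0$, so that the real clock at time $t$ equals $t$.

**Capping the budget.** Let $P_0$ be the law when every clock is easy. Let $\zeta$ be the first step at which the policy attempts more than $N$ calls. By Lemma 2 and settling, we can choose $N\ge1$ with $P_0(\zeta<\infty)\le\epsilon/8$.

The *capped* policy follows the given one until that attempt. Afterwards it makes no calls and takes action 1. We analyze the capped policy, and set
$$\Delta=\frac1{80\sqrt{N+1}}.\tag{3}$$

**Planting hard spells.** For $j\ge j_0$, put
$$\ell_j=\left\lfloor\frac{\log_2j}{16(N+1)}\right\rfloor,\qquad m_j=\lfloor3j^2/\ell_j\rfloor.$$
Here $j_0$ is large, and in particular $\ell_{j_0}\ge1$. Inside $[j^3,(j+1)^3)$, mark $m_j$ disjoint *slots* of $\ell_j$ consecutive clocks. Choose one slot uniformly and make its clocks hard, with uniform correct actions. All these choices are independent, and all other clocks are easy.

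Write $\omega$ for the choices, $P_\omega$ for the resulting law, and $\bar P=\mathbb E_\omega P_\omega$. Let $t_j$ be the time immediately after the last step of the $j$th hard slot.

**Counting observations.** A call rooted in $G$ has clock $\infty$. A call at step $t$ rooted at $s_u$ has a clock between $u$ and $u+N(t-u+1)$. That clock is within $N(w(t)+1)$ of $t$.

For large $j$, a clock in $[j^3,(j+1)^3)$ can therefore be queried only at steps $t\le2(j+1)^3$. Over these steps, $\max w(t)=o(\log j)$. Since $\ell_j$ has order $\log j$, each slot is accessible during at most $2\ell_j$ steps once $j_0$ is large. Whatever the coins show, the number of real or simulated transitions from one slot is at most
$$q_j=2(N+1)\ell_j,\qquad\text{and}\qquad16^{q_j}\le\sqrt j.\tag{4}$$

The next lemma says that the queue grows during a hard spell.

**Lemma 3.** *Assume (3). Let a set of hard clocks have independent uniform correct actions. Fix $\ell$ distinct clocks in this set and $\ell$ consecutive real steps. Suppose that, up to the end of these steps, the correct actions of the set influence the history only through at most $2(N+1)\ell$ hard transitions, whatever the coins show.*

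*Then the probability that the real steps use the prescribed clocks in order, and that their coins satisfy $\sum\xi<\Delta\ell$, is at most $2e^{-\Delta^2\ell/2}$.*

The following lemma says that the policy does not notice the spells.

**Lemma 4.** *If $j_0$ is large, then $\bar P(\zeta<\infty)\le\epsilon/4$.*

**Fixing one MDP.** Put $Y_j(\omega)=P_\omega(h_{t_j}<\Delta\ell_j)$. The queue length $h_{t_j}$ is at least the sum of the real coins $\xi$ in the $j$th hard slot. Condition on the slot positions and on the correct actions in all other slots. Then (4) and Lemma 3 give
$$\mathbb E_\omega Y_j\le2e^{-\Delta^2\ell_j/2}=O(j^{-c'})$$
for some $c'>0$. Hence $\sum_jY_j/j<\infty$ for almost every $\omega$.

By Lemma 4 and Markov's inequality, $P_\omega(\zeta<\infty)\le\epsilon/2$ with probability at least $1/2$ over $\omega$. Fix an $\omega$ with both properties.

The indices with $Y_j>\epsilon/2$ have a finite sum of reciprocals, so they have density zero. Let $\mathcal T$ consist of the times $t_j$ for the remaining indices. Since $j^3<t_j\le(j+1)^3$, this set has the claimed size.

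The original and capped policies agree unless $\zeta<\infty$. So for each $t_j\in\mathcal T$, the original policy satisfies
$$|s_{t_j}|\ge4\Delta\ell_j\ge c\log t_j$$
with probability at least $1-\epsilon$, for a suitable $c>0$. ∎

### B.1 Proof of Lemma 2

At every state, the largest expected next reward is $1/2$. The bounded function
$$R(s)+\frac{\gamma}{2(1-\gamma)}$$
therefore solves the Bellman equation. It equals $V^*$ and is 1-Lipschitz.

At an easy clock the optimal action is 1, with gap $\gamma/4$. At a hard clock it is the correct action, with gap $\gamma\Delta$.

Take $L=h$. Then $|s|/4-1\le L(s)\le|s|/4$, and the increment bounds hold with $\nu=1$ and $\nu'=8$. When $h\ge1$, the optimal drift is $-1/2$ or $-2\Delta$. So we may take $B=1/2$ and $\alpha=2\Delta$. None of this depends on which label the next state receives. ∎

### B.2 Proof of Lemma 3

Define a reference law $P'$ in which the hard transitions in question use two fair coins. Under $P'$, the history is independent of the correct actions. The number of the $\ell$ real actions that differ from the correct actions of the prescribed clocks is then binomial with parameters $\ell$ and $1/2$.

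Let $E$ be the event that this number is below $\ell/4$. Hoeffding's inequality gives $P'(E)\le e^{-\ell/8}$.

For one hard transition, the likelihood ratio against fair coins has conditional second moment at most
$$(1+196\Delta^2)(1+4\Delta^2)\le e^{200\Delta^2}.$$
The full likelihood ratio thus has second moment at most $e^{400(N+1)\Delta^2\ell}=e^{\ell/16}$. By Cauchy–Schwarz, the true probability of $E$ is at most $e^{-\ell/32}$.

Now suppose that $E$ fails and the prescribed clocks are used. Given the correct actions, the successive conditional means of the real coins sum to at least
$$\tfrac\ell4\cdot14\Delta-\tfrac{3\ell}4\cdot2\Delta=2\Delta\ell.$$
By the Azuma–Hoeffding inequality, the sum of the coins falls $\Delta\ell$ below the sum of these means with probability at most $e^{-\Delta^2\ell/2}$. Since $\Delta^2/2\le1/32$, the lemma follows. ∎

### B.3 Proof of Lemma 4

Fix a finite horizon. Let $Z_\omega$ be the density of the history under $P_\omega$ with respect to $P_0$. The policy's own choices contribute the same factors to both laws. So $Z_\omega$ is the product, over all transitions, of $p_\omega(o)/p_0(o)$, where $o$ is the pair of coins.

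For two environments $\omega$ and $\omega'$, a transition multiplies the conditional expectation of $Z_\omega Z_{\omega'}$ by
$$\sum_o\frac{p_\omega(o)p_{\omega'}(o)}{p_0(o)}.$$
This equals 1 if the clock is easy in either environment. Otherwise it is at most 16, because $p_0(o)\ge1/16$.

Let $Q$ count the transitions so far whose clock is hard in both environments. Then $16^{-Q}Z_\omega Z_{\omega'}$ is a supermartingale under $P_0$. By (4),
$$E_0[Z_\omega Z_{\omega'}]\le\prod_{j:\ \omega,\omega'\text{ choose the same slot}}\sqrt j.$$
Averaging over independent $\omega$ and $\omega'$ gives
$$E_0\big[(\mathbb E_\omega Z_\omega)^2\big]\le\prod_{j\ge j_0}\left(1+\frac{\sqrt j}{m_j}\right).$$

Since $\sqrt j/m_j=O(j^{-3/2}\log j)$, the product tends to 1 as $j_0\to\infty$. For large $j_0$, the total variation distance between $\bar P$ and $P_0$ is therefore at most $\epsilon/8$ at every finite horizon. Apply this to $\{\zeta\le t\}$ and let $t\to\infty$. ∎

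## C Proof of Theorem 2

**The window.** A round needs at most $g_k\tau$ trial steps. These are performed at rate $g_kv$, where $v=\lceil k^2/\beta\rceil$. The last occurs at most $\lfloor(\tau-1)/v\rfloor\le\beta\log(t+2)$ steps after the round begins. The number of calls per step is bounded by a function of the stage.

**Accurate stages.** Put
$$\eta=\min\{1/\nu,\ \alpha/(4\nu^2)\},\qquad\rho=1-\eta\alpha/4,\qquad W=e^{\eta L}.$$
Use Lemma 1 and the inequality $e^y\le1+y+y^2$ for $|y|\le1$. In every stage $k\ge\bar k$, the expected next value of $W$ is at most $\rho W$ where $L>B$. Elsewhere it is at most $e^{\eta(B+\nu)}$. Consequently, a process that starts at $x$ and uses only such stages satisfies
$$\mathbb EW(s_n)\le\rho^nW(x)+C_0,\qquad\mathbb P(L(s_u)>B\text{ for all }u\le n)\le\rho^nW(x),\tag{5}$$
where $C_0=e^{\eta(B+\nu)}/(1-\rho)$.

Let $p$ be the failure probability of a trial in a round of radius $r$. For $k\ge\bar k$, (5) and Condition 3 give
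$$p\le\big(\rho^{kr}e^{2\eta c_3r}+C_0\big)e^{\eta c_2-\eta c_1r/4}.$$
Put $\kappa=\eta c_1/8$. Since $r\ge k$ and $\delta_k$ decays only polynomially, every sufficiently large stage satisfies
$$ep/\delta_k\le e^{-\kappa r}\quad\text{in every round}.\tag{6}$$

Let $r_B=(B+c_2)/c_1$, so that $L\le B$ implies $\|s\|\le r_B$. Let $C_1=2/\log(1/\rho)$. Choose an integer
$$k^*>\max\{\bar k,\ r_B,\ \nu',\ C_1,\ \nu'C_1,\ 8/\kappa\}$$
such that (6) holds for all $k\ge k^*$. It depends only on the MDP. Let $t_*$ be the time at which stage $k^*$ is reached.

**Settling.** There is nothing to prove if $t_*=\infty$. On $\{t_*<\infty\}$, condition on $\mathcal F_{t_*}$. By (5), the probability of avoiding $\{L\le B\}$ throughout $[t-C_1\log t,t]$ is $O(t^{-2})$. By Borel–Cantelli, almost surely every sufficiently late interval of this form contains a visit to $\{L\le B\}$.

Hence rule (b) fires only finitely often, and eventually $\|s_t\|\le r_B+\nu'C_1\log t$. It follows that all sufficiently late rounds have $m\le\tau$. Rule (c) cannot fire after $t_*$.

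Consider a round begun at time $t$ in a stage $k\ge k^*$, with $m\le\tau$. Let $i$ be its last batch due by the deadline. Then $2^{i+1}m>\tau$, so
$$2^{i-1}r>\tfrac k4\log(t+2).$$
Rule (a) requires this batch to be alarming. By the Chernoff bound, (6) and $g_k\delta_k\ge1$, this has conditional probability at most
$$(ep/\delta_k)^{\delta_kg_k2^{i-1}}\le e^{-\kappa r2^{i-1}}\le(t+2)^{-2}.$$
At most one round begins at each time. So rule (a) also fires finitely often, and the stage has a finite limit $K$ almost surely.

**The bounds (2).** Eventually rule (b) does not fire in stage $K$, so $\|s_t\|\le K+\nu'K\log(t+2)$. Use this when $K<k^*$, and the bound $r_B+\nu'C_1\log t$ otherwise. In both cases, $\limsup_t\|s_t\|/\log t\le\nu'k^*$.

Take $S=\{s:\|s\|\le k^*\}$. Given $t$, choose an integer $n=O(\log(t+2))$ with $n\ge k^*\log(t+n+k^*+2)$. Suppose the state avoids $S$ throughout $[t,t+n+k^*]$. Then rule (b) fires at each time in $[t+n,t+n+k^*]$ at which the stage is below $k^*$. So the stage reaches $k^*$ by the end of this interval.

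From that time, Lemma 1 and optional stopping bound the expected time to reach $\{L\le B\}\subseteq S$ by
$$\frac2\alpha\big(L(s_t)+\nu(n+k^*)\big).$$
This proves (2). The arguments concerning rule (b) did not use the trials, so they also prove the last statement of the theorem.

**Boundedness.** The final stage may be too low for Lemma 1 to apply. The following lemma handles that case. Call a round in stage $k$ *small* if its radius is $k$.

**Lemma 5.** *Suppose a round of radius $r$ begins at time $t$ in stage $k$. Let $Y$ be the time until the next small round begins. Then*
$$\mathbb E\big[Y^2\mathbf 1\{K=k\}\mid\mathcal F_t\big]\le25k^2r^2.$$

Fix $k<k^*$ and $b>2k$. By Lemma 5, on $\{K=k\}$ a small round in stage $k$ almost surely occurs. So the probability that $K=k$ and no such round has begun by time $t$ tends to zero.

Otherwise, let $t-n$ be the last time up to $t$ at which one began. On $\{K=k\}$, all later jumps have size at most $k$. Thus $\|s_t\|>b$ implies $n\ge b/k-1$, and the variable $Y$ for that round exceeds $n$. A union bound over $n$ gives
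$$\limsup_t\mathbb P(\|s_t\|>b,\ K=k)\le\sum_{n\ge b/k-1}\frac{25k^4}{n^2}.$$

For the remaining stages, condition on $\mathcal F_{t_*}$. Then (5), Markov's inequality and bounded convergence give
$$\limsup_t\mathbb P(\|s_t\|>b,\ K\ge k^*)\le C_0e^{-\eta(c_1b-c_2)}.$$

These finitely many bounds do not depend on the initial state. Their sum tends to zero as $b\to\infty$. ∎

### C.1 Proof of Lemma 5

We first study one round, conditionally on its past. Write $\delta=\delta_k$, and let $p$ be the failure probability of a trial. No assumption on $p$ is made. Imagine that all batches are drawn, and let $I$ be the index of the first non-alarming one.

For $i\ge2$, the thresholds of batches $i-1$ and $i$ differ by at least $\delta/i^2$. If $p$ is below their midpoint, an alarm in batch $i-1$ requires a deviation of at least $\delta/(2i^2)$. Otherwise, the absence of an alarm in batch $i$ requires such a deviation. Both batches have at least $2^{i-2}g_k$ trials. Hoeffding's inequality and (1) give
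$$\mathbb P(I=i)\le\delta8^{-i}\qquad(2\le i<\infty).\tag{7}$$

Let $\Gamma$ be the event that the round closes with no increase of the stage. Let $F$ be the event $\|s_{t+m}\|>r/4$. Until the stage changes, the real trajectory has the law of a trial, so $\mathbb P(\Gamma\cap F)\le p$. If $p>3\delta$, then $\mathbb P(I=1)\le e^{-2g_k\delta^2}\le\delta$. Hence, for every $p$,
$$\mathbb P(\Gamma\cap F\cap\{I=1\})\le3\delta.\tag{8}$$

Let $r'$ be the next radius if $\Gamma$ occurs and the next round is not small, and put $r'=0$ otherwise. On $\Gamma$, the round has length $(2^I-1)kr$ and its jumps have size at most $k$. So $r'\le2^Ik^2r$.

If $I=1$ and $F$ fails, then $r'\le r/2$. Indeed, a nonzero $r'$ is the ceiling of a number in $(1,r/4]$. Combining these facts with (7) and (8),
$$\mathbb E[(r')^2]\le r^2\Big(\tfrac14+12\delta k^4+\delta k^4\sum_{i\ge2}2^{-i}\Big)=\tfrac12r^2.\tag{9}$$
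Let $\lambda$ be the length of the round on $\Gamma$, and zero otherwise. By (7),
$$\mathbb E[\lambda^2]\le k^2r^2\Big(1+\delta\sum_{i\ge2}2^{-i}\Big)\le2k^2r^2.\tag{10}$$

Now number the rounds from 0. Let $\lambda_n$ be the corresponding length for round $n$, set to zero once the stage has changed or a later small round has begun. Iterating (9) and applying (10) gives $\mathbb E\lambda_n^2\le2k^2r^22^{-n}$.

On $\{K=k\}$ we have $Y=\sum_n\lambda_n$. By Minkowski's inequality,
$$\big\|Y\mathbf 1\{K=k\}\big\|_2\le\frac{\sqrt2\,kr}{1-2^{-1/2}}\le5kr.\qquad∎$$

### C.2 Proof of Proposition 1

Start in stage 1, and devote one extra call per step to a sequence of audits. Audit $u$ starts after audit $u-1$ has finished, and not before step $u$. It simulates $u^3$ independent runs of length $u$ from $s_0$, using the stages that were used in the first $u$ real steps. It raises the stage by one if the average final norm exceeds the current stage.

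The audits do not look at the real trajectory. Given all their randomness, that trajectory is therefore a Markov chain with a fixed schedule of stages. Let $\mu_u$ be the conditional mean of $\|s_u\|$. It depends only on the first $u$ stages, and it is the mean that audit $u$ estimates.

The final norms lie in an interval of length $2\nu'u$. By Hoeffding's inequality and Borel–Cantelli, almost surely all late estimates are within 1 of $\mu_u$.

If the stage reaches $\bar k$, then (5) and the lower bound on $L$ give $\limsup_u\mu_u\le C_2$, for a constant $C_2$ depending only on the MDP. The estimates are then bounded, so the stage settles. If the stage never reaches $\bar k$, it settles as well, and $\limsup_u\mu_u\le\bar k+1$.

Markov's inequality and the reverse Fatou lemma now give
$$\limsup_u\mathbb P(\|s_u\|>b)\le\max\{C_2,\bar k+1\}/b.\qquad∎$$

## D Proof of Theorem 3

Use the variant in Lemma 2 that resets the clock at an empty queue, and start at $u_0$. Let $P_0$ be the law when all clocks are easy. Define $\zeta$ as in Appendix B, choose $N$ with $P_0(\zeta=\infty)\ge1/2$, and define $\Delta$ by (3).

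Let $P_\sigma$ be the law when every finite clock is hard, with correct actions $\sigma=(\sigma_n)$. We draw these independently and uniformly.

**A time at which the policy is slow to react.** Fix an integer $b\ge1$. The state $s^b=8b+u_{2b}$ has queue length $2b$, clock $2b$ and $z=0$. Put $F_t=\{s_t=s^b,\ \zeta\ge t\}$.

Under $P_0$, the queue length and clock form a positive recurrent Markov chain, whatever the actions. This chain visits $(2b,2b)$ with some limiting frequency $f_b>0$. Each transition also gives $z'=0$ with conditional probability at least $1/2$, independently of $\xi$. Since $P_0(\zeta=\infty)\ge1/2$, for large $T$ we have
$$\sum_{T\le t<2T}P_0(F_t)\ge f_bT/5.$$

Let $\ell=\lfloor\log_2T/(8(N+1))\rfloor$. Since $\sum_tP_0(t\le\zeta<t+\ell)\le\ell$, some $t\in[T,2T)$ satisfies $P_0(F_t)>0$ and
$$P_0(\zeta<t+\ell\mid F_t)\le\frac{5\ell}{f_bT}.$$

Let $Q_\sigma$ be the law that uses easy coins before step $t$, and the coins of $P_\sigma$ from step $t$ on. Given $\mathcal F_t$, the event $\{\zeta<t+\ell\}$ is decided by at most $(N+1)\ell$ transitions. Their likelihood ratio is at most $16^{(N+1)\ell}\le\sqrt T$. So, for large $T$ and every $\sigma$,
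$$Q_\sigma(\zeta<t+\ell\mid F_t)\le\frac{5\ell}{f_b\sqrt T}\le\frac18.\tag{11}$$

**The queue stays high.** Let $H$ be the event that the queue length is at least $b$ throughout $[t,t+\ell]$. On $F_t$, suppose it first drops below $b$ at time $t+i$. Then $i>b$, the real clocks used were $2b,\dots,2b+i-1$, and the real coins have a negative sum.

Under $Q_\sigma$, the history before step $t$ is independent of $\sigma$. Lemma 3, applied to the capped policy, bounds the probability of this event by $2e^{-\Delta^2i/2}$ on average over $\sigma$. For large $b$, the sum of these bounds over $i>b$ is at most $1/8$. Together with (11), this gives for the original policy
$$\mathbb E_\sigma Q_\sigma(H\mid F_t)\ge3/4.$$
Hence the set $A_{b,T}=\{\sigma:Q_\sigma(H\mid F_t)\ge1/2\}$ has probability at least $1/2$.

**Fixing one MDP.** Apply the reverse Fatou lemma first in $T$ and then in $b$. It yields a $\sigma$ such that, for infinitely many $b$, we have $\sigma\in A_{b,T}$ for infinitely many $T$. Fix this $\sigma$.

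Given a bounded set $S$, choose such a $b$ with $S\subset(-4b,4b)$. For each corresponding $T$, there is a subset of $F_t$ of positive $P_0$-probability on which $Q_\sigma(H\mid\mathcal F_t)\ge1/2$.

This subset also has positive $P_\sigma$-probability, because boundedly many transitions have occurred and every coin outcome is possible. Given the history, the future has the same law under $Q_\sigma$ and $P_\sigma$. On this subset, therefore,
$$E_\sigma[T_S(t)\mid\mathcal F_t]\ge\ell/2\ge c\log t,$$
where $E_\sigma$ denotes expectation under $P_\sigma$ and $c>0$ depends only on $N$. ∎
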